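# On the Asymptotic Bias and Variance of Modal Local Polynomial Regression: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Song, Wang and Yao (2009) gave the asymptotic bias and variance of the modal local polynomial estimator with a general weight function. We give a short proof by expanding the estimating equation at the population least squares polynomial instead of the Taylor polynomial. The normal equations then cancel the leading part of the mean of the score, and only the limit of the Hessian is needed. The printed theorem requires two repairs. Its conditions on the weight function are insufficient, so we assume bounded first and second derivatives, a centering condition that holds for even weights and, for the global maximizer, a bounded weight that identifies the regression function. Its even-order bias formula for derivatives also omits a term, which we restore. The bandwidth condition $nh_1^3\to\infty$ is relaxed to $nh_1\to\infty$.

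**Keywords and Phrases:** Modal Regression, Local Polynomial, M-Estimator, Asymptotic Bias, Least Squares Projection.

**AMS Classification:** 62G08; 62G20; 62G35.

## 1 Introduction

Consider the estimation of a smooth function $m$ and its derivatives in the regression model

$$Y=m(X)+\varepsilon, \tag{1.1}$$

where $\varepsilon$ is independent of $X$. Local polynomial least squares is the standard method, see Ruppert and Wand (1994) and Fan and Gijbels (1996). Its sensitivity to outliers led to the local M-estimators of Tsybakov (1986), Fan, Hu and Truong (1994) and Fan and Jiang (2000). Yao, Lindsay and Li (2012) weighted the residuals by a normal density and called the method local modal regression. Song, Wang and Yao (2009) (SWY) allowed a general weight function. Their main result, Theorem 3.1, says that the asymptotic bias is that of least squares, while the asymptotic variance changes by an explicit factor.

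SWY, following Yao, Lindsay and Li, expand the estimating equation at the Taylor polynomial of $m$. So do Kong, Linton and Xia (2010), who extend Hong (2003) to a uniform Bahadur representation for compactly supported kernels. To find the even-order bias in this way, one expands the mean score, the Hessian and the inverse Hessian to two terms each. Another possible center is the optimizer of the expected criterion, used by Hjort and Jones (1996) for densities and by Guerre and Sabbah (2012) for quantiles. That point solves a nonlinear equation and needs its own analysis.

We borrow from these last two papers the idea of moving the center, but move it to a point defined by linear equations. The bias calculation then does not involve the weight function, and the stochastic argument needs no rate for the Hessian or for the estimator. The only limit theorem we quote is that of Lindeberg and Feller.

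SWY's theorem is false as printed. We prove it with the conditions on the weight function listed in the abstract and with one term restored. All degrees, all derivatives and kernels of unbounded support are covered.

Section 2 defines the estimator and explains the idea. Section 3 states the theorem, Section 4 explains the repairs, and Section 5 contains the proofs.

## 2 Modal Local Polynomial and Least Squares Centering

Let $(X_i,Y_i)$, $1\le i\le n$, be independent observations from (1.1). Fix a point $x_0$, a degree $p\ge0$ and a constant $h_2>0$. Write $K_h(\cdot)=K(\cdot/h)/h$, and likewise for $W$. The estimator $\hat\beta=(\hat\beta_0,\dots,\hat\beta_p)$ maximizes

$$\sum_{i=1}^nK_{h_1}(X_i-x_0)\,W_{h_2}\Big(Y_i-\sum_{j=0}^p\beta_j(X_i-x_0)^j\Big), \tag{2.1}$$

and $\hat m_v(x_0)=v!\hat\beta_v$ estimates $m^{(v)}(x_0)$.

Measure the coefficients on the scale $h_1^j\beta_j$. At the Taylor polynomial, the normalized score of (2.1) has mean of order $h_1^{p+1}$. When $p-v$ is even, the bias is of the smaller order $h_1^{p+2}$. The random Hessian must therefore be known up to $o_P(h_1)$. This is the reason for the two-term expansions and for the condition $nh_1^3\to\infty$.

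Consider instead the polynomial whose difference from $m$ is orthogonal to all polynomials of degree at most $p$, under the kernel-weighted distribution of $X$. At this polynomial the score has mean $o(h_1^{p+2})$. The polynomial itself then supplies the bias, and the Hessian is needed only up to $o_P(1)$.

## 3 Conditions and Main Result

Let $f$ and $g$ be the densities of $X$ and $\varepsilon$. In the notation of SWY, put $\mu_j=\int u^jK(u)du$, $\nu_j=\int u^jK^2(u)du$ and

$$S=(\mu_{j+l})_{0\le j,l\le p},\qquad S^*=(\nu_{j+l})_{0\le j,l\le p},$$

$$c_p=(\mu_{p+1},\dots,\mu_{2p+1})^T,\qquad \tilde c_p=(\mu_{p+2},\dots,\mu_{2p+2})^T,$$

$$F(h)=\int W''(t)g(th)dt,\qquad G(h)=\int W'(t)^2g(th)dt.$$

Let $e_1,\dots,e_{p+1}$ be the unit vectors of $\mathbb R^{p+1}$, and set $e_0=0$. We assume the following.

**(m)** $m^{(p+2)}$ is continuous and bounded.

**(f)** $f$ has a bounded derivative, and $f(x_0)>0$.

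**(g)** $g$ is unimodal, is symmetric about $0$, and has a bounded derivative.

**(k)** $K$ is a symmetric density, and $\mu_{2p+2}$, $\nu_0$, $\nu_{2p}$ are finite.

**(h)** $h_1\to0$ and $nh_1\to\infty$.

These conditions follow from those of SWY whenever their variance formula is defined. They imply that $f$ is bounded, $g'$ is integrable and $S$ is positive definite. In place of SWY's condition that $W$ be twice differentiable with $W'(0)=0\ne W''(0)$, we use the following.

**(w1)** $W'$ and $W''$ exist and are bounded, and $F(h_2)\neq0$.

**(w2)** $\int W'(t)g(th_2)dt=0$. If $p=0$, also $\int W''(t)g'(th_2)dt=0$.

**(w3)** $W$ is bounded, and $M(s)=EW((\varepsilon+s)/h_2)$ satisfies $M(0)>M(s)$ for $s\ne0$ and $M(0)>\limsup_{|t|\to\infty}W(t)$.

Call $\hat\beta$ *consistent* if $h_1^j(\hat\beta_j-m^{(j)}(x_0)/j!)\to0$ in probability for every $j$.

**Theorem 3.1.** *Assume (m), (f), (g), (k), (h), (w1) and (w2).*

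*(a) Let $\hat\beta$ be a consistent stationary point of (2.1). For $0\le v\le p$,*

$$\hat m_v(x_0)-m^{(v)}(x_0)=L_n+o_P\big((nh_1^{2v+1})^{-1/2}+h_1^{p-v+2}\big), \tag{3.1}$$

*where $L_n$, given by (5.9), is an asymptotically normal sum of independent variables. The asymptotic variance is*

$$\operatorname{Var}L_n=\frac{h_2\,v!^2\,G(h_2)\,e_{v+1}^TS^{-1}S^*S^{-1}e_{v+1}}{F^2(h_2)f(x_0)\,nh_1^{2v+1}}+o\Big(\frac1{nh_1^{2v+1}}\Big). \tag{3.2}$$

*For odd $p-v$, the asymptotic bias is*

$$EL_n=v!\,h_1^{p-v+1}\Big[e_{v+1}^TS^{-1}c_p\,\frac{m^{(p+1)}(x_0)}{(p+1)!}+o(1)\Big]. \tag{3.3}$$

*For even $p-v$, it is*

$$EL_n=v!\,h_1^{p-v+2}\Big[e_{v+1}^TS^{-1}\tilde c_p\,\frac{b_p(x_0)}{(p+2)!}-e_v^TS^{-1}c_p\,\frac{m^{(p+1)}(x_0)f'(x_0)}{(p+1)!\,f(x_0)}+o(1)\Big], \tag{3.4}$$

*where $b_p=m^{(p+2)}+(p+2)m^{(p+1)}f'/f$.*

*(b) If (w3) also holds, then (2.1) attains its maximum with probability tending to one, and any maximizer is consistent. Hence (a) applies to it.*

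As in SWY, asymptotic bias and variance refer to the linear term of the estimator, and not to its finite sample moments. Linearizing at the Taylor polynomial gives the same formulas, as the remark in Section 5 shows. SWY take consistency for granted, so part (a) is the counterpart of their argument, and part (b) supplies the missing step.

## 4 Weight Function and Even-Order Bias

### 4.1 Conditions on the Weight Function

Conditions (w2) and (w3) are automatic for the usual bell-shaped weights, including the normal density.

**Proposition 4.1.** *Assume (g) and (w1). If $W$ is even, then (w2) holds. If $W$ is also bounded and nonincreasing on $[0,\infty)$, then (w3) holds.*

SWY's condition on $W$ gives neither centering nor control of growth. To see this, let $h_2=1$ and let $g=\phi$ be the standard normal density.

First take $W=\phi+b$, where $b\ge0$ is a small nonzero smooth function supported in $[1,2]$. Their condition holds, but $EW'(\varepsilon)=\int t\,b(t)\phi(t)dt>0$. No stationary point is then consistent. Indeed, consistency would force $T_n\to0$ in (5.8), whereas by Lemma 5.1 the first entry of $T_n$ tends to $f(x_0)EW'(\varepsilon)$. Their proof uses centering when it discards $\int W^{(k)}(t)g(th_2)dt$ for odd $k$.

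Next take $W'(t)=-te^{t^2/4}/(1+t^2)$. Their condition holds, $W$ is even, and $F(1)$ and $G(1)$ are finite. However, $EW'(\varepsilon+s)^2=\infty$ for every $s\neq0$. For $m(x)=(x-x_0)^{p+1}$, the score whose variance they compute has no second moment.

Some restriction on growth is therefore needed, though we do not claim that (w1) is the weakest one. SWY themselves invoke the boundedness of $W'$ in proving their Theorem 3.3, and the weights they propose have bounded $W'$ and $W''$.

### 4.2 The Omitted Term

The second term in (3.4) vanishes for $v=0$, but is missing from SWY's formula for $v\ge1$. It occurs in their proof through $e_{v+1}^TS^{-1}\tilde SS^{-1}c_p$, where $\tilde S=(\mu_{j+l+1})$, and is there taken to be zero. For even $p-v$ this number equals $e_v^TS^{-1}c_p$, by Step 2 below. The term itself is known: see Ruppert and Wand (1994) for least squares, and Proposition 3.1 in the arXiv version of Kong, Linton and Xia (2010).

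For example, let $p=v=1$, $x_0=0$, $m(x)=x^2$, $X\sim N(1,1)$ and $K=W=g=\phi$. The printed formula gives $3h_1^2$, while (3.4) gives $2h_1^2$. If $nh_1^7\to\infty$, Theorem 3.1 shows that $\hat m_1(0)/h_1^2\to2$ in probability.

The constant can be checked directly. The weight $K_{h_1}f$ is proportional to a normal density with mean $h_1^2/(1+h_1^2)$, and the least squares slope of $x^2$ under a normal law is twice the mean.

## 5 Proofs of the Main Results

Write $h=h_1$, $f_0=f(x_0)$, $f_h(u)=f(x_0+hu)$, $a_j=m^{(j)}(x_0)/j!$ and

$$z=z(u)=(1,u,\dots,u^p)^T,\qquad r(u)=m(x_0+hu)-\sum_{j=0}^pa_j(hu)^j.$$

Put $\rho(t)=W(t/h_2)$ and $\psi=\rho'$, so that

$$\lambda:=E\psi'(\varepsilon)=F(h_2)/h_2,\qquad E\psi^2(\varepsilon)=G(h_2)/h_2.$$

Integrals without a differential are taken in $u$. The letter $C$ denotes constants independent of $u$ and of small $h$.

**Proof of Theorem 3.1(a).**

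*Step 1: The center.* Since $S_h=\int Kf_hzz^T\to f_0S$, for small $h$ we may define

$$\gamma=(\gamma_0,\dots,\gamma_p)^T=S_h^{-1}\int Kf_hzr,\qquad d(u)=r(u)-\gamma^Tz(u).$$

The function $d$ satisfies the normal equations

$$\int Kf_h\,z\,d=0. \tag{5.1}$$

By Taylor's theorem,

$$r(u)=a_{p+1}(hu)^{p+1}+(a_{p+2}+o(1))(hu)^{p+2}, \tag{5.2}$$

where the $o(1)$ is uniformly bounded and tends to zero for each $u$. Hence

$$\frac{\gamma}{h^{p+1}}\to a_{p+1}S^{-1}c_p,\qquad \frac{d(u)}{h^{p+1}}\to a_{p+1}\big(u^{p+1}-z^TS^{-1}c_p\big). \tag{5.3}$$

With $\omega=h(1+|u|)$, we also have $|d|\le C\omega^{p+1}\max(1,\omega)$. Therefore

$$|d|\min(1,\omega)\le C\omega^{p+2},\qquad \min(1,|d|)\le C\min(1,\omega). \tag{5.4}$$

The function $K|z|(\omega/h)^{p+2}$ does not depend on $h$ and is integrable by (k). It is the dominating function in the next two steps.

*Step 2: The even case.* Let $p-v$ be even, and let $K_v=e_{v+1}^TS^{-1}zK$ be the usual equivalent kernel. The entries of $S$ with $j+l$ odd vanish, hence so do those of $S^{-1}$. Thus $K_v$ has the parity of $v$, and $\int K_vu^{p+1}=0$. Also $\int K_vz^T=e_{v+1}^T$. So integration against $K_v$ extracts the coefficient of $u^v$ from every polynomial of degree at most $p+1$.

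By (5.1), $\int K_vf_hd=0$. Writing $f_h=f_0+(f_h-f_0)$ turns this into

$$\gamma_v=\int K_v\,r+\frac1{f_0}\int K_v\,(f_h-f_0)\,d.$$

Here $(f_h-f_0)/h\to f'(x_0)u$ and $|f_h-f_0|\le C\min(1,\omega)$. By (5.2)–(5.4) and dominated convergence,

$$\begin{aligned}\frac{\gamma_v}{h^{p+2}}&\to a_{p+2}\int K_vu^{p+2}+a_{p+1}\frac{f'(x_0)}{f_0}\int K_v\big(u^{p+2}-uz^TS^{-1}c_p\big)\\&=\frac{b_p(x_0)}{(p+2)!}\,e_{v+1}^TS^{-1}\tilde c_p-a_{p+1}\frac{f'(x_0)}{f_0}\,e_v^TS^{-1}c_p.\end{aligned} \tag{5.5}$$

*Step 3: The mean of the score.* Put $U_i=(X_i-x_0)/h$. The residuals at the center are $R_i=\varepsilon_i+d(U_i)$. For a function $q(u,t)$, write

$$P_nq=\frac1{nh}\sum_{i=1}^nq(U_i,R_i),\qquad Pq=f_0\iint q(u,t)g(t)\,dt\,du.$$

In the coordinates $\delta_j=h^j(\beta_j-a_j)-\gamma_j$, the criterion (2.1) is a positive multiple of $P_n[K\rho(t-\delta^Tz)]$. Up to sign, its gradient at $\delta=0$ is

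$$T_n=P_n[Kz\,\psi(t)].$$

Let $\kappa(s)=E\psi(\varepsilon+s)-\lambda s$. Since $\psi'$ is bounded and $g'$ is integrable, the derivatives

$$\kappa'(s)=\int\psi'(t)g(t-s)dt-\lambda,\qquad \kappa''(s)=-\int\psi'(t)g'(t-s)dt$$

are bounded and continuous. We have $\kappa'(0)=0$, and $\kappa(0)=0$ by (w2). Hence, by (5.4),

$$|\kappa(d)|\le C|d|\min(1,|d|)\le C\omega^{p+2}.$$

Moreover, $\kappa(d(u))=o(h^{p+2})$ for each $u$. For $p\ge1$ this follows from $d^2=O(h^{2p+2})$. For $p=0$ it follows from $\kappa''(0)=0$, which is the second part of (w2). The normal equations and dominated convergence now give

$$ET_n=\int Kf_hz\,\{\lambda d+\kappa(d)\}=\int Kf_hz\,\kappa(d)=o(h^{p+2}). \tag{5.6}$$

The rest of the proof uses only first-order limits, which come from the following law of large numbers.

**Lemma 5.1.** *Assume (m), (f), (g), (k) and (h). If $q$ is measurable and $|q(u,t)|\le Q(u)$ with $Q$ integrable, then $EP_nq\to Pq$, and $P_nq\to Pq$ in probability.*

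*Proof.* We have $EP_nq=\iint f_h(u)q(u,t)g(t-d(u))\,dt\,du$. For each $u$, $d(u)\to0$, so $g(\cdot-d(u))\to g$ in $L^1$. Dominated convergence in $u$ gives the first claim.

If $q$ is bounded, then $\operatorname{Var}P_nq\le(nh)^{-1}EP_n[q^2]\to0$, which gives the second. In general, the part $q1\{Q>A\}$ contributes at most $\sup f\int_{Q>A}Q$ to $P_nq$ in $L^1$ and to $Pq$. This bound tends to zero as $A\to\infty$. □

*Step 4: The variance of the score.* Let $q=Kz\psi$ and $Q=K|z|\sup|\psi|$. By (k), $Q^2$ is integrable, so Lemma 5.1 gives

$$nh\operatorname{Var}T_n=EP_n[qq^T]-h\,(ET_n)(ET_n)^T\to f_0\,E\psi^2(\varepsilon)\,S^*. \tag{5.7}$$

For every $\eta>0$, the independent vectors $\xi_i=q(U_i,R_i)/\sqrt{nh}$ satisfy

$$\sum_iE|\xi_i|^21\{|\xi_i|>\eta\}\le\sup f\int Q^21\{Q>\eta\sqrt{nh}\}\to0.$$

The Lindeberg–Feller theorem (van der Vaart, 1998, Proposition 2.27) states that this condition and $\sum_i\operatorname{Var}\xi_i\to\Sigma$ imply $\sum_i(\xi_i-E\xi_i)\Rightarrow N(0,\Sigma)$. Thus $\sqrt{nh}\,(T_n-ET_n)$ has a normal limit with covariance given by (5.7).

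*Step 5: Solving the estimating equation.* Put $D(t,s)=\{\psi(t)-\psi(t-s)\}/s$ for $s\neq0$, and $D(t,0)=\psi'(t)$. This function is bounded, and continuous in $s$. The stationarity equation $P_n[Kz\psi(t-\hat\delta^Tz)]=0$ is exactly

$$T_n=H_n\hat\delta,\qquad H_n=P_n\big[Kzz^TD(t,\hat\delta^Tz)\big]. \tag{5.8}$$

For any $\eta>0$, consistency and $\gamma\to0$ give $|\hat\delta|\le\eta$ with probability tending to one. On that event,

$$\big\|H_n-P_n[Kzz^T\psi'(t)]\big\|\le P_n\Big[K|z|^2\sup_{|s|\le\eta|z|}|D(t,s)-\psi'(t)|\Big].$$

By Lemma 5.1, the right side converges in probability to the same expression with $P$ in place of $P_n$. That limit tends to zero with $\eta$, by dominated convergence. Applying the lemma also to $Kzz^T\psi'$, we get $H_n\to\lambda f_0S$ in probability. Therefore

$$\hat\delta=(\lambda f_0S)^{-1}T_n+o_P(1)\,|T_n|,$$

and $|T_n|=O_P((nh)^{-1/2}+h^{p+2})$ by (5.6) and (5.7).

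Since $\hat m_v(x_0)-m^{(v)}(x_0)=v!h^{-v}(\gamma_v+\hat\delta_v)$, this proves (3.1) with

$$L_n=v!\,h^{-v}\Big(\gamma_v+\frac{e_{v+1}^TS^{-1}T_n}{\lambda f_0}\Big). \tag{5.9}$$

Step 4 gives the asymptotic normality and (3.2), because $E\psi^2(\varepsilon)/\lambda^2=h_2G(h_2)/F^2(h_2)$. By (5.6), $EL_n=v!h^{-v}\{\gamma_v+o(h^{p+2})\}$. So (5.3) gives (3.3), and (5.5) gives (3.4). □

**Proof of Theorem 3.1(b).** We use the compactness argument of Wald (1949). Let $q_\delta=K\rho(t-\delta^Tz)$. A nonzero polynomial has finitely many zeros, so (w3) gives

$$Pq_\delta=f_0\int K\,M(-\delta^Tz)<Pq_0\qquad(\delta\ne0).$$

Compactify $\mathbb R^{p+1}$ by adding one point at infinity in each direction. At these points set $q_\delta=K\limsup_{|s|\to\infty}\rho(s)$, so that again $Pq_\delta<Pq_0$. If $\delta'$ tends to infinity with limiting direction $\alpha$, then $|\delta'^Tz(u)|\to\infty$ unless $\alpha^Tz(u)=0$. Hence at every $\delta$, finite or not, $\limsup_{\delta'\to\delta}q_{\delta'}\le q_\delta$ almost everywhere.

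All these functions are bounded in absolute value by $K\sup|\rho|$. By dominated convergence, each $\delta\ne0$ has a neighborhood $N$ with $P[\sup_{\delta'\in N}q_{\delta'}]<Pq_0$. For $\eta>0$, finitely many such neighborhoods cover the compact set $\{\eta\le|\delta|\le\infty\}$. Apply Lemma 5.1 to their suprema and to $q_0$. With probability tending to one,

$$\sup_{|\delta|\ge\eta}P_nq_\delta<P_nq_0.$$

On this event the continuous criterion attains its maximum, and every maximizer is a stationary point with $|\hat\delta|<\eta$. Since $\gamma\to0$, consistency follows. □

**Proof of Proposition 4.1.** For even $W$, both integrands in (w2) are odd. Under the further assumptions, $M$ is even, and for $s>0$,

$$M'(s)=\int_0^\infty\psi(t)\{g(t-s)-g(t+s)\}dt\le0.$$

This is the familiar fact that convolution preserves symmetric unimodality. Since $M''(0)=\lambda\ne0$, $M$ is not constant near $0$, so $M(s)<M(0)$ for all $s\ne0$. Finally, $\lim_{|t|\to\infty}W(t)=\lim_{s\to\infty}M(s)\le M(1)<M(0)$. □

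**Remark.** The choice of center does not affect the meaning of (3.2)–(3.4). At the Taylor polynomial, the linear term for $(h^j(\hat\beta_j-a_j))_j$ is $J^{-1}T_n^0$. Here $T_n^0$ is $T_n$ with $r$ in place of $d$, and $J=\lambda S_h+\int Kf_hzz^T\kappa'(r)$ is the expected Hessian.

The function $r$ obeys the same bounds as $d$, so the estimates of Step 3 give $ET_n^0=\lambda S_h\gamma+o(h^{p+2})$. Also $|\kappa'(r)|\le C\omega$ and $\kappa'(r)=o(h)$ pointwise, so $J=\lambda S_h+o(h)$. Thus $J^{-1}T_n^0$ has mean $\gamma+o(h^{p+2})$, as before. Step 4 applies to $T_n^0$ without change.

## References

[1] Fan, J. and Gijbels, I. (1996). *Local Polynomial Modelling and Its Applications.* Chapman & Hall, London.

[2] Fan, J., Hu, T. and Truong, Y. (1994). Robust non-parametric function estimation. Scand. J. Statist., **21**, 433-446.

[3] Fan, J. and Jiang, J. (2000). Variable bandwidth and one-step local M-estimator. Science in China (Series A), **43**, 65-81.

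[4] Guerre, E. and Sabbah, C. (2012). Uniform bias study and Bahadur representation for local polynomial estimators of the conditional quantile function. Econometric Theory, **28**, 87-129. arXiv:1105.5038.

[5] Hjort, N. L. and Jones, M. C. (1996). Locally parametric nonparametric density estimation. Ann. Statist., **24**, 1619-1647.

[6] Hong, S.-Y. (2003). Bahadur representation and its applications for local polynomial estimates in nonparametric M-regression. Journal of Nonparametric Statistics, **15**, 237-251.

[7] Kong, E., Linton, O. and Xia, Y. (2010). Uniform Bahadur representation for local polynomial estimates of M-regression and its application to the additive model. Econometric Theory, **26**, 1529-1564. arXiv:0709.1663.

[8] Ruppert, D. and Wand, M. P. (1994). Multivariate locally weighted least squares regression. Ann. Statist., **22**, 1346-1370.

[9] Song, W., Wang, H. and Yao, W. (2009). On the robust modal local polynomial regression. International Journal of Statistical Sciences, **9** (Special Issue), 217-231.

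[10] Tsybakov, A. B. (1986). Robust reconstruction of functions by the local-approximation method. Problems of Information Transmission, **22**, 133-146.

[11] van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.

[12] Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. Ann. Math. Statist., **20**, 595-601.

[13] Yao, W., Lindsay, B. G. and Li, R. (2012). Local modal regression. Journal of Nonparametric Statistics, **24**, 647-663.
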